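\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Agnostic Learning of Boolean Halfspaces\\ with $2^{\tilde O(n^{5/6})}$ Statistical Queries or Time}
\author{Claude}
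\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic learner for halfspaces has access to an arbitrary distribution over $\{0,1\}^n\times\{0,1\}$ and must predict the label almost as well as the best halfspace. For a fixed excess error, exhaustive search takes time $2^{O(n)}$. The best previous bound that we know of is $2^{O(n/\log\log n)}$.

We show that the problem can be solved in time $2^{\tilde O(n^{5/6})}$, and that its statistical query (SQ) complexity obeys the same bound. Both results extend to every Boolean function of a fixed number of halfspaces. Our starting point is Feldman's characterization of SQ complexity, which reduces the problem to a question about one known reference distribution. We answer that question by splitting any distribution on the cube into pieces of a special kind. On each piece, every linear function is either nearly Gaussian or has a noticeable component in one of a few low-dimensional subspaces.
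\end{abstract}

\section{Introduction}
A halfspace is a function of the form $\one[\la a,x\ra>\theta]$. In the agnostic model \cite{KSS94}, examples $(x,b)$ come from a distribution $D$ about which nothing is assumed. The learner may output any hypothesis whose error exceeds that of the best halfspace by at most $\eps$. This is the basic model of linear classification with noise. Its complexity is poorly understood even when $x\in\{0,1\}^n$ and $\eps=0.01$.

The gap persists in the statistical query model \cite{Kea98}, where the learner only sees estimates of expectations under $D$ and lower bounds need no assumptions. For fixed $\eps$, the known SQ lower bounds are at most quasi-polynomial, while the known upper bounds have the form $2^{n^{1-o(1)}}$. In this work we show that the true exponent is smaller than $1$.

Feldman \cite{Fel17} characterized the SQ complexity of any problem over distributions by a statistical dimension. His upper bound says that it suffices to handle one reference distribution $D_0$ at a time. One has to name a solution, together with a short list of queries that tell $D_0$ apart from every input for which that solution is wrong. The queries may depend on $D_0$ in any way. We use this freedom to approximate all halfspaces in a small linear space that is tailored to $D_0$.

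\subsection{Prior work}
The standard approach to agnostic learning is $L_1$ regression over a fixed set of features \cite{KKMS08}. It is efficient for halfspaces when $\eps$ is fixed and the marginal distribution is uniform or log-concave. Under arbitrary marginals it needs $2^{\Omega(n)}$ features, already for majority functions \cite{Raz03,KS10}. Majority has linear approximate degree \cite{Pat92}, which also gives an exponential lower bound for correlational queries \cite{GKK20}. For general queries, superpolynomial lower bounds follow from those for Massart noise \cite{DK22,NT22}. Daniely \cite{Dan16} ruled out polynomial time under an average-case assumption.

The closest algorithmic result is the recent preprint \cite{HC27}. It agnostically learns an intersection of two halfspaces on the cube in time $2^{O(n/\log\log n)}$. It also covers much larger compositions and much smaller $\eps$ than we do. We are not aware of a better earlier bound for a single halfspace. Without noise, Alman, Patel and Servedio \cite{APS26} learn functions of a fixed number of halfspaces in time $2^{\tilde O(\sqrt n)}$. For conjunctions, Diakonikolas, Kane and Ren \cite{DKR25} and Chen, Patel and Servedio \cite{CPS26} beat the limit of fixed features in the agnostic model by adapting to the distribution.

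\subsection{Overview of results}
Let $\cH_k$ be the class of functions $g(f_1,\ldots,f_k)$ on $\{0,1\}^n$, where the $f_i$ are halfspaces with arbitrary weights and $g$ is any Boolean function.

\begin{thm}\label{thm:main}
Fix $k\ge1$ and $\eps>0$. The class $\cH_k$ can be agnostically learned with excess error $\eps$, under every distribution,
\begin{enumerate}
\item from random examples in time $2^{\tilde O(n^{5/6})}$;
\item from $2^{\tilde O(n^{5/6})}$ statistical queries of tolerance $2^{-\tilde O(n^{5/6})}$.
\end{enumerate}
\end{thm}

Both parts follow from an approximation theorem.

\begin{thm}\label{thm:approx}
Fix $k\ge1$ and $\eps>0$. Let $P$ be a distribution on $\{0,1\}^n$ with support $X$. There is a linear space $\cW\subseteq\R^X$ of dimension $2^{\tilde O(n^{5/6})}$ such that every $f\in\cH_k$ has some $v\in\cW$ with
\[
0\le v\le f+\eps\ \text{ on }X\qquad\text{and}\qquad \E_P|f-v|\le\eps .
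\]
Given $P$ as a table, a randomized algorithm finds such a space with probability $1-o(1)$ in time $\mathrm{poly}(|X|)\cdot2^{\tilde O(n^{5/6})}$.
\end{thm}

\paragraph{Reduction to anti-concentration:}
Let $f=\one[p>0]$ with $p$ affine. After outliers are removed, $|p|$ is at most $O(\sqrt n)$ times its root mean square. If $p$ is also rarely much smaller than its root mean square, then a polynomial of degree $\tilde O(\sqrt n)$ approximates $f$. The hard case is therefore when much of the mass lies very close to the hyperplane $p=0$. In that case the law of $p$ is far from Gaussian.

\paragraph{Non-Gaussian directions:}
Put the points $z$ in isotropic position, and let $w$ be the unit normal of the hyperplane. A Gaussian is the only law whose variance is unchanged by exponential tilts. So tilting the distribution along $w$ must change its covariance in the direction $w$. Describing $w$ takes about $n$ bits. However, a random sequence of small tilts can be steered to have the same effect on average with only $O(\sqrt n)$ bits.

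If the covariance changes in few directions, then their span contains a noticeable part of $w$. Cutting the domain along this span reduces the variance of $p$. If the covariance changes in many directions, then we find a fairly heavy subset of much smaller volume. Because the points are integral, this cannot happen too often. The main technical issue is that the tilts may create very large eigenvalues, which would make the information about $w$ useless. We freeze such directions as they appear.

\paragraph{Relationship to known techniques:}
Our random tilts are a form of Eldan's stochastic localization \cite{Eld13,CE22}. Buying a weak correlation with an unknown vector at a cost of $2^{\tilde O(\sqrt n)}$ is an idea found in \cite{Lov16,BKS17,APS26}. Outlier removal with a volume potential comes from \cite{BFKV98,DV04}. Passing to dense subsets until no further gain is possible is a density increment argument, as in \cite{KLM24}. The main new ingredient is Theorem~\ref{thm:walk}.

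\section{Preliminaries}
We write $Q[\phi]$ for the expectation of $\phi$ under $Q$, and $t_+=\max\{t,0\}$. For matrices, $\|\cdot\|$ is the operator norm. The orthogonal projection onto $V$ is $\Pi_V$. Throughout, $k$ and $\eps$ are fixed and $n$ is sufficiently large in terms of them. Hidden constants may depend on $k$ and $\eps$. We set
\[
s=n^{1/6},\qquad B=s\ln^2n,\qquad \kappa=\frac1{s\sqrt n\,\ln^5n},\qquad \delta=\frac1{\ln n}.
\]
We describe the algorithms in exact real arithmetic. The only other numerical operations are eigendecomposition and one log-determinant convex program. Both can be carried out to exponentially small error in polynomial time.

\subsection{Agnostic learning and statistical queries}
Let $\err_D(h)=\pr_{(x,b)\sim D}[h(x)\ne b]$ and $\opt_D=\min_{f\in\cH_k}\err_D(f)$. A hypothesis $h$ is \emph{valid} for $D$ if $\err_D(h)\le\opt_D+\eps$. A learner must output a valid hypothesis with probability at least $2/3$. The oracle $\STAT(\tau)$ answers a query $\phi$ with range $[-1,1]$ by a number within $\tau$ of $D[\phi]$.

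\begin{thm}[{\cite[Sec.~4.1 and App.~B.1]{Fel17}}]\label{thm:feldman}
Consider a search problem over distributions on a finite domain $\Omega$. Suppose that every distribution $D_0$ on $\Omega$ has a solution $h$ and queries $\phi_1,\ldots,\phi_q$ with the following property: if $h$ is not valid for an input $D$, then $|D[\phi_i]-D_0[\phi_i]|>\tau$ for some $i$. Then $O(q\ln|\Omega|/\tau^2)$ queries to $\STAT(\tau/3)$ solve the problem.
\end{thm}
The algorithm makes a multiplicative weights update to $D_0$ whenever a query detects a difference. Its analysis does not require the set of inputs to be finite.

\subsection{Standard facts}
\begin{itemize}
\item (Entropy inequality.) $Q[\phi]\le\KL(Q\|P)+\ln P[e^\phi]$.
\item (Curtiss \cite{Cur42}.) If $\E e^{\xi Y_n}\to e^{\xi^2/2}$ for every $\xi\in[-1,1]$, then $Y_n$ converges in law to $N(0,1)$. Since the limit is continuous, it also converges in Kolmogorov distance.
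\item (Jackson.) An $L$-Lipschitz function on $[-1,1]$ is uniformly within $\eps$ of a polynomial of degree $O(L/\eps)$.
\item (Auerbach.) A finite-dimensional normed space has a basis of unit vectors in which every coefficient of a vector $\phi$ is at most $\|\phi\|$ in absolute value.
\end{itemize}

\section{A volume potential}\label{sec:potential}
Fix $P$ with support $X\subseteq\{0,1\}^n$. For nonempty $S\subseteq X$, let $P_S$ be $P$ conditioned on $S$. Put $\bar x=(1,x)$, and let $U_S$ be the span of $\{\bar x:x\in S\}$. For a positive definite quadratic form $A$ on $U_S$, let $\det_S A$ be the Gram determinant, under $A$, of a basis of the lattice $U_S\cap\Z^{n+1}$.

\begin{defn}
A form $A$ is \emph{admissible} for $S$ if $A(\bar x)\le4n$ for all $x\in S$. The \emph{potential} of $S$ is
\[
\Phi(S)=\min_{A\text{ admissible}}\Big\{P_S[A(\bar x)]-\ln{\det}_S(A/4n)\Big\}.
\]
A nonempty $S'\subseteq S$ is a \emph{cheap} subset of $S$ if $\ln\frac{P(S)}{P(S')}\le\frac{\Phi(S)-\Phi(S')}s$.
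\end{defn}
The minimum exists because the admissible forms are bounded and the objective tends to infinity near singular forms. A cheap subset of a cheap subset is cheap.

\begin{lem}\label{lem:phi}
We have $0\le\Phi(S)=O(n\ln n)$. If $A$ is admissible for $S$ and $\emptyset\ne S'\subseteq S$, then
\[
\Phi(S')\le P_{S'}[A(\bar x)]-\ln{\det}_S(A/4n).
\]
\end{lem}
\begin{proof}
Take a lattice basis for $U_{S'}$, and extend it to a linear basis of $U_S$ by vectors $\bar x$ with $x\in S$. The result generates a full-rank sublattice, so its Gram determinant under $A/4n$ is at least $\det_S(A/4n)$. Each added vector has length at most $1$ under this form. Hence the same determinant is at most $\det_{S'}(A/4n)$. The restriction of $A$ is admissible for $S'$, which proves the displayed inequality.

The same argument, started from the empty basis, gives $\det_S(A/4n)\le1$ and so $\Phi(S)\ge0$. For the upper bound take the Euclidean form, whose Gram determinant is a positive integer.
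\end{proof}

Let $d=\dim U_S-1$. Choose affine coordinates $z=z(x)\in\R^d$ on the affine hull of $S$ in which $P_S$ has mean $0$ and covariance $I$. We identify the points of $S$ with these coordinates. In the coordinates $(1,z)$ on $U_S$, the objective in the definition of $\Phi$ is $\tr A-\ln\det A+c_S$ for a constant $c_S$. This function is strictly convex, and its unconstrained minimizer is the identity.

We call $S$ \emph{trimmed} if $\|z\|^2\le d+2s$ on $S$. In that case $\|z\|^2\le2n$ and $\Phi(S)=d+1+c_S$.

\begin{lem}\label{lem:trim}
A trimmed cheap subset of $S$ can be found in time $\mathrm{poly}(|S|,n)$.
\end{lem}
\begin{proof}
Let $A$ attain $\Phi(S)$. The form $tA$ is admissible for $t\le1$, so optimality gives $P_S[A]\le d+1$. Suppose that $A(\bar x)\le P_S[A]+2s$ on $S$. Then no admissibility constraint is tight. So $A$ is the identity and $S$ is trimmed.

Otherwise delete a point $x$ with $A(\bar x)>P_S[A]+s$, and let $q=P_S(x)$. The mean of $A$ drops by at least $sq/(1-q)\ge s\ln\frac1{1-q}$. By Lemma~\ref{lem:phi}, the remaining set is cheap. Repeat with this set.
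\end{proof}

\begin{defn}
Let $S$ be trimmed. A \emph{test} is a symmetric $d\times d$ matrix $\Gamma$ with $\|\Gamma\|\le1/2$. Its score is
\[
g_\Gamma(z)=d-\|z\|^2-z^\top\Gamma z+\tr\Gamma-\|\Gamma\|_F^2 .
\]
The set $S$ \emph{passes} $\Gamma$ if $P_S(g_\Gamma\ge\theta)<e^{-\theta/s}$ for all $\theta\ge s$.
\end{defn}

\begin{lem}\label{lem:test}
Let $S$ be trimmed.
\begin{enumerate}
\item Every nonempty $S'\subseteq S$ has $\Phi(S')\le\Phi(S)+2s$.
\item If $S$ fails $\Gamma$ at level $\theta$, then $\{g_\Gamma\ge\theta\}$ is a cheap proper subset of $S$.
\item If $S$ passes $\Gamma$, then every distribution $Q$ on $S$ has $Q[g_\Gamma]\le2s(\KL(Q\|P_S)+1)$.
\end{enumerate}
\end{lem}
\begin{proof}
The form $\mathrm{diag}(1,I+\Gamma)$ is admissible, and $\ln\det(I+\Gamma)\ge\tr\Gamma-\|\Gamma\|_F^2$. Lemma~\ref{lem:phi} therefore gives $\Phi(S')\le\Phi(S)-P_{S'}[g_\Gamma]$. This proves the second claim, and the first follows by taking $\Gamma=0$.

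If $S$ passes $\Gamma$, integrating the tail bound gives $P_S[e^{g_\Gamma/2s}]\le e^{1/2}+e^{-1/2}<e$. The entropy inequality gives the third claim.
\end{proof}

We use two kinds of tests. For a unit vector $u$, let $\Gamma_u=-uu^\top/2$. Its score is at least $\la u,z\ra^2/2-3s$. So if $S$ passes $\Gamma_u$, then every $Q$ on $S$ satisfies
\begin{equation}\label{eq:dir}
Q[\la u,z\ra^2]\le10s(\KL(Q\|P_S)+1).
\end{equation}

Next let $Q$ have mean $m$ and covariance $I+\sum_ih_iu_iu_i^\top$, with the $u_i$ orthonormal. Define
\[
\dev(Q)=\sum_i(|h_i|-\delta)_+,\qquad \Gamma_Q=-\delta\sum_{|h_i|>\delta}\mathrm{sign}(h_i)\,u_iu_i^\top .
\]
Then $Q[g_{\Gamma_Q}]\ge-2s+\delta\,\dev(Q)-\delta\|m\|^2$. The \emph{tests of $Q$} are $\Gamma_Q$ and, when $m\ne0$, $\Gamma_{m/\|m\|}$. If $S$ passes them, then
\begin{equation}\label{eq:moments}
\|m\|^2\le10s(\KL(Q\|P_S)+1),\qquad \dev(Q)\le5s\ln n\,(\KL(Q\|P_S)+1).
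\end{equation}

\section{Non-Gaussian directions}\label{sec:walk}
A subspace $V\subseteq\R^d$ \emph{captures} a unit vector $w$ if
\[
\|\Pi_Vw\|^2\ge\kappa(\sqrt n+\dim V).
\]
Note that $\kappa$ is about $n^{-2/3}$. In comparison, a random subspace of $\R^n$ contains a $1/n$ share of $w$ per dimension. In this section we find a short list of subspaces that captures every non-Gaussian direction of interest.

\subsection{A random walk over distributions}
Let $S$ be trimmed. We view $\R^d$ as a coordinate subspace of $\R^n$. The walk runs for $T=\lceil n^{5/2}\rceil$ steps and does not depend on any halfspace. It maintains three objects:
\begin{itemize}
\item a distribution $Q_t$ on $S$, with mean $m_t$ and covariance $\Sigma_t$;
\item a subspace $F_t$ of frozen directions, of dimension $d_t$;
\item a matrix $R_t\succeq0$.
\end{itemize}
Initially $Q_0=P_S$, $F_0=\{0\}$ and $R_0=0$. Step $t$ has three parts.
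\begin{enumerate}
\item \textbf{Tilt.} Draw $j_t\in[n]$ and $\zeta_t\in\{\pm1\}$ uniformly, and set
\[
Q'_t(z)=Q_{t-1}(z)\big(1+\zeta_t(z-m_{t-1})_{j_t}/n\big).
\]
\item \textbf{Freeze.} Start from $Q=Q'_t$ and $F=F_{t-1}$. While some unit vector $v\perp F$ has $v^\top(\Cov(Q)+R_{t-1})v>B$, do the following. Pick such a $v$ by a fixed rule and add it to $F$. Draw the value of $\lfloor n^3\la v,z\ra\rfloor$ under $Q$, and condition $Q$ on that value. The final values are $Q_t$ and $F_t$.
\item \textbf{Record.} Let $G_t$ be the covariance matrix of $m_t$ conditioned on the history through part~1. Set $R_t=R_{t-1}+G_t$.
\end{enumerate}
The factor in part~1 has mean $1$ and lies in $[1/2,3/2]$. The possible outcomes of part~2 have disjoint supports, so $G_t$ can be computed in time $\mathrm{poly}(|S|,n)$.

The \emph{tests of the walk} are the tests of $Q_0,\ldots,Q_T$. For a symmetric matrix $H$ and $\theta>0$, let $V_H(\theta)$ be the span of the eigenvectors whose eigenvalues have absolute value at least $\theta$. Put $\hat R=\Pi_{F_T^\perp}R_T\Pi_{F_T^\perp}$. The \emph{subspaces of the walk} are $F_T$ and all $V_H(\theta)$ with $H\in\{\hat R,\Sigma_0-I,\ldots,\Sigma_T-I\}$. There are $O(nT)$ of them.

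The purpose of freezing is to secure the following bounds.

\begin{lem}\label{lem:freeze}
On every run, $\|\Sigma_t\|\le2B$ for all $t$, and $\|\hat R\|\le7B$. Moreover, every unit vector $w$ satisfies
\[
w^\top R_Tw\le O(\ln n)\,w^\top\hat Rw+O(B\ln^2n)\,\|\Pi_{F_T}w\|^2+n^{-2}.
\]
\end{lem}
\begin{proof}
For a unit vector $u\in F_t$, the function $\la u,z\ra$ varies by at most $\sqrt n\cdot n^{-3}$ on the support of $Q_t$. For a unit vector $u\perp F_t$, its variance is at most $B$. Hence $\|\Sigma_t\|\le2B$.

By the law of total variance, $G_t\preceq\Cov(Q'_t)\preceq\frac32\Sigma_{t-1}$, so $\|G_t\|\le3B$. For $t\ge2$, write $R_t=R_{t-2}+G_{t-1}+G_t$ and use the stopping condition of step $t-1$. This gives
\begin{equation}\label{eq:seven}
u^\top R_tu\le7B\|u\|^2\qquad\text{for all }u\perp F_{t-1}.
\end{equation}
The same bound is immediate for $t=1$. In particular, $\|\hat R\|\le7B$.

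For the last claim we use a dyadic decomposition, as in the Rademacher--Menshov inequality. Number the frozen vectors $v_1,\ldots,v_{d_T}$ in the order they were added. For an interval $J$ of indices, let $w_J=\sum_{i\in J}\la w,v_i\ra v_i$. Let $w^\perp=w-\Pi_{F_T}w$. For each $t$,
\[
w=w^\perp+w_{[1,d_{t-1}]}+w_{(d_{t-1},d_T]},
\]
and the last interval is a disjoint union of $O(\ln n)$ dyadic intervals. By Cauchy--Schwarz,
\[
w^\top G_tw\le O(\ln n)\Big((w^\perp)^\top G_tw^\perp+n^{-5}+\sum_{J\text{ dyadic},\ \min J>d_{t-1}}w_J^\top G_tw_J\Big).
\]
Now sum over $t$. A given $J$ appears for an initial segment $t\le t_J$ of the steps, and $w_J\perp F_{t_J-1}$. By \eqref{eq:seven}, its total contribution is at most $7B\|w_J\|^2$. Finally, $\sum_J\|w_J\|^2=O(\ln n)\|\Pi_{F_T}w\|^2$.
\end{proof}

\subsection{Analysis of the walk}
\begin{thm}\label{thm:walk}
For every $\eps>0$ the following holds for all sufficiently large $n$. Let $S$ be trimmed, and let $w\in\R^d$ be a unit vector. Suppose that the law of $\la w,z\ra$ under $P_S$ has Kolmogorov distance more than $\eps$ from $N(0,1)$. Then, with probability at least $n^{-20}e^{-\sqrt n}$, either $S$ fails a test of the walk or a subspace of the walk captures $w$.
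\end{thm}
\begin{proof}
Call this event $\cE$. If the theorem is false, there is a sequence of counterexamples $(P,S,w)$ with $n\to\infty$. We show that $\ell(z)=\la w,z\ra$ converges to $N(0,1)$ along this sequence, which is a contradiction.

\emph{Step 1: steering.}
Fix $\xi\in[-1,1]$, and put $h=\xi/T$ and $\beta=hn^2$. Consider the steered walk in which $\zeta_t$ has conditional mean $\beta w_{j_t}$ and all other rules are unchanged. Its density relative to the original walk is $\prod_t(1+\beta\zeta_tw_{j_t})$. Under the original walk, this density has second moment
\[
(1+\beta^2/n)^T\le e^{n^3/T}\le e^{\sqrt n}.
\]
So the relative entropy of the steered walk is at most $\sqrt n$. By Cauchy--Schwarz, $\cE$ has steered probability at most $n^{-10}$.

From now on $\E$ refers to the steered walk. Freezing preserves the distribution in expectation. Therefore, given the history through step $t$,
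\begin{align}
\E[Q_{t+1}(z)\mid\text{history}]&=Q_t(z)\big(1+h\la w,z-m_t\ra\big),\label{eq:drift}\\
\E[m_{t+1}-m_t\mid\text{history}]&=h\Sigma_tw.\label{eq:meandrift}
\end{align}

\emph{Step 2: the walk stays close to $P_S$.}
Write $\KL_t=\KL(Q_t\|P_S)$. We claim that for all $t$,
\begin{align}
\E\,\KL_t&\le17\sqrt n+4\ln n\cdot\E d_T,\label{eq:a}\\
\E d_T&\le5\,\E\tr R_T/B,\label{eq:b}\\
\E\tr R_T&\le2\,\E\|m_T\|^2+8B^2,\label{eq:c}\\
\E\|m_T\|^2&\le10s(\E\,\KL_T+1)+1.\label{eq:d}
\end{align}

For \eqref{eq:a}, let $Z_t(z)$ be the product of the first $t$ tilt factors. On the support of $Q_t$, the ratio $Q_t(z)/P_S(z)$ equals $Z_t(z)$ divided by the probabilities of the values drawn while freezing. Each draw has at most $n^4$ possible values. So the draws contribute at most $4\ln n\cdot\E d_T$ to $\E\,\KL_t$.

To bound the contribution of $Z_t$, run the original walk for $t$ steps and then draw $z\sim Q_t$. The same joint law arises in another way. First draw $z\sim P_S$. Then, at step $i$, choose $j_i$ uniformly, choose the sign $\zeta_i$ with probability $(1+\zeta_i(z-m_{i-1})_{j_i}/n)/2$, and read the frozen values off $z$. In this description each tilt factor has conditional mean
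\[
1+\|z-m_{i-1}\|^2/n^3\le1+8/n^2 .
\]
Hence $Z_t$ has mean at most $e^{16\sqrt n}$. Steering changes this joint law by relative entropy at most $\sqrt n$. The entropy inequality gives $\E\,Q_t[\ln Z_t]\le17\sqrt n$, which proves \eqref{eq:a}.

For \eqref{eq:b}, note that a vector $v$ frozen at step $t$ has $v^\top R_{t-1}v>B/2$ or $v^\top\Cov(Q)v>B/2$. The frozen vectors are orthonormal and $R_{t-1}\preceq R_T$. So at most $2\tr R_T/B$ of them are of the first kind. Conditioning on a vector of the second kind moves the mean by a martingale increment of variance at least $B/2-n^{-6}\ge B/3$. Given the history through the tilt, the expected number of these in step $t$ is therefore at most $3\tr G_t/B$.

For \eqref{eq:c}, equation \eqref{eq:meandrift} shows that $m_T-h\sum_{t<T}\Sigma_tw$ is a sum of martingale increments. The increments from freezing alone have total variance $\E\tr R_T$. The subtracted drift has norm at most $2B$ by Lemma~\ref{lem:freeze}.

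For \eqref{eq:d}, apply \eqref{eq:moments} outside $\cE$, and use $\|m_T\|^2\le2n$ on $\cE$.

Since $B^2=o(s\sqrt n)$, the four inequalities combine to give
\[
\E\tr R_T\le O(s\sqrt n)+\frac{400s\ln n}{B}\,\E\tr R_T .
\]
The last coefficient is $o(1)$. We substitute the resulting bound into \eqref{eq:b}, \eqref{eq:a} and \eqref{eq:moments}, using $\dev(Q_t)\le2Bn$ on $\cE$. This yields
\begin{equation}\label{eq:sizes}
\E\tr R_T=O(s\sqrt n),\qquad \E d_T=O(\sqrt n/\ln^2n),\qquad \E\,\dev(Q_t)=O(s\sqrt n\ln n).
\end{equation}

\emph{Step 3: the mean of $\ell$ moves at constant speed.}
Let $H$ be $\hat R$ or one of the matrices $\Sigma_t-I$, with eigenvalues $\lambda_i$. Outside $\cE$, no $V_H(\theta)$ captures $w$. So for every $\theta_0\ge0$,
\[
|w^\top Hw|\le\int_0^{\|H\|}\|\Pi_{V_H(\theta)}w\|^2\,d\theta
\le\theta_0+\kappa\Big(\|H\|\sqrt n+\sum_i(|\lambda_i|-\theta_0)_+\Big).
\]
Likewise $\|\Pi_{F_T}w\|^2\le\kappa(\sqrt n+d_T)$ outside $\cE$. On $\cE$ all these quantities are $O(B)$.

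Take $\theta_0=\delta$ for $\Sigma_t-I$ and $\theta_0=0$ for $\hat R$. Since $\kappa B\sqrt n=\ln^{-3}n$, Lemma~\ref{lem:freeze} and \eqref{eq:sizes} give
\begin{equation}\label{eq:small}
\E|w^\top\Sigma_tw-1|=O(1/\ln n),\qquad \E\,w^\top R_Tw=O(1/\ln n).
\end{equation}

Let $a_t=\la w,m_t\ra$. By \eqref{eq:meandrift}, $a_t$ equals $h\sum_{i<t}w^\top\Sigma_iw$ plus a martingale. A tilt adds at most $\|\Sigma_iw\|^2/n^3\le4B^2/n^3$ to the variance of this martingale. All tilts together therefore add $O(B^2/\sqrt n)=o(1/\ln n)$. Freezing adds at most $\E\,w^\top R_Tw$. Thus
\begin{equation}\label{eq:track}
\max_{t\le T}\E|a_t-th|=O(1/\sqrt{\ln n}).
\end{equation}

\emph{Step 4: the moment generating function.}
Let $\bar Q_t=\E Q_t$. By \eqref{eq:drift} and \eqref{eq:track},
\[
\bar Q_{t+1}(z)=\bar Q_t(z)\big(1+h(\ell(z)-th)\big)+e_t(z),\qquad\text{where }\sum_{t,z}|e_t(z)|=O(1/\sqrt{\ln n}).
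\]
Put $L=\frac14\ln\ln n$, and consider the points with $|\ell|\le L$. At these points any partial product of the factors $1+h(\ell-th)$ is at most $e^{L+1}$. The full product is $(1+o(1))e^{\xi\ell-\xi^2/2}$. Unrolling the recurrence gives
\[
\bar Q_T(|\ell|\le L)=(1+o(1))\,e^{-\xi^2/2}\,P_S\big[e^{\xi\ell}\one[|\ell|\le L]\big]+o(1).
\]
By \eqref{eq:small} and \eqref{eq:track}, $\bar Q_T[|\ell|]\le\E|a_T|+\E\sqrt{w^\top\Sigma_Tw}=O(1)$. So the left side tends to $1$.

Also $P_S(|\ell|>L)\le L^{-2}$. Hence $Y=\ell\cdot\one[|\ell|\le L]$ satisfies $P_S[e^{\xi Y}]\to e^{\xi^2/2}$ for every $\xi\in[-1,1]$. By Curtiss's theorem $Y$ converges to $N(0,1)$, and so does $\ell$.
\end{proof}

\subsection{Stable sets}
There are $2^{O(n^2)}$ halfspaces on the cube. For each one, fix a representation $\one[p>0]$ in which $p$ is affine and nowhere zero on the cube. We call these functions $p$ the \emph{representatives}.

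Let $\mu_S$ and $\sigma_S$ be the mean and standard deviation of $p$ under $P_S$. If $\sigma_S>0$, then $p=\mu_S+\sigma_S\la w,z\ra$ on $S$ for a unit vector $w$. We call $w$ the \emph{direction} of $p$.

\begin{defn}
A trimmed set $S$, together with a list $\cL_S$ of at most $e^{3\sqrt n}$ subspaces, is \emph{stable} if the direction $w$ of every representative with $\sigma_S>0$ satisfies two conditions:
\begin{enumerate}
\item[(S1)] $P_S(\la w,z\ra^2>B)\le2n^{-2}$.
\item[(S2)] Either $\la w,z\ra$ is within Kolmogorov distance $\eps$ of $N(0,1)$, or some $V\in\cL_S$ captures $w$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:stable}
Given a nonempty subset of $X$, a randomized algorithm outputs a trimmed cheap subset $S$ and a list $\cL_S$ in time $\mathrm{poly}(|X|)\cdot2^{\tilde O(n^{5/6})}$. The output is stable with probability at least $1-2^{-n^2}$.
\end{lem}
\begin{proof}
Each round proceeds as follows. Trim the current set using Lemma~\ref{lem:trim}, and run $\lceil e^{2\sqrt n}\rceil$ independent walks. Let $r=\lceil n/s\rceil$, and draw $n^{3r}$ independent $r$-tuples from $P_S$. For each tuple with nonzero average $\hat m$, form the test $\Gamma_{\hat m/\|\hat m\|}$.

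If $S$ fails one of these tests, or a test of one of the walks, replace $S$ by the cheap subset from Lemma~\ref{lem:test} and start a new round. Otherwise output $S$ and the subspaces of all the walks. There are at most $|X|$ rounds.

Fix a round and a direction $w$. Suppose that $w$ violates (S1). After possibly negating $w$, the event $E=\{\la w,z\ra>\sqrt B\}$ has probability more than $n^{-2}$. Its conditional mean $m_E$ has norm more than $\sqrt B$. The average of $r$ points drawn from $E$ has expected squared distance at most $2n/r\le2s$ from $m_E$. So each tuple has $\|\hat m-m_E\|\le2\sqrt s$ with probability at least $n^{-2r}/2$. For such a tuple, $u=\hat m/\|\hat m\|$ satisfies $\la u,m_E\ra\ge\sqrt B/2$. If $S$ passed $\Gamma_u$, then \eqref{eq:dir} with $Q=P_E$ would give $B/4\le10s(2\ln n+1)$, which is false. So the algorithm stops in this round with probability at most $\exp(-n^r/2)$.

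Next suppose that $w$ is more than $\eps$ from Gaussian. By Theorem~\ref{thm:walk}, the probability that the algorithm stops without capturing $w$ is at most $\exp(-n^{-20}e^{\sqrt n})$. A union bound over rounds and representatives completes the proof.
\end{proof}

\section{Low-dimensional approximation}\label{sec:approx}
\subsection{A forest of stable sets}
To \emph{split} a set $Y$, repeatedly apply Lemma~\ref{lem:stable} to the part of $Y$ not yet covered. Stop when that part has measure at most $n^{-2}P(Y)$.

We build a forest whose nodes are sets produced in this way. Each node $S$ has a cost $c(S)$. The roots are obtained by splitting $X$ and have cost $0$. Put
\[
K=21\lceil B\ln n\rceil\frac{\ln n}{\kappa}=O(n^{5/6}\ln^9n).
\]

Let $S$ be a node with $c(S)\le K$, and let $V\in\cL_S$ satisfy $c_V:=\sqrt n+\dim V\le1/\kappa$. Fix an orthonormal basis $(v_i)$ of $V$, and cut $S$ into cells according to the values $\lfloor n^2\la v_i,z\ra\rfloor$. There are at most $n^{3\dim V}$ cells. Discard those of $P_S$-measure below $n^{-3\dim V-2}$, and split the others. The resulting sets are the \emph{$V$-children} of $S$, and they have cost $c(S)+c_V$. They are disjoint and cover all but a $2n^{-2}$ fraction of $S$. The depth of the forest is at most $K/\sqrt n+1\le n$.

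\begin{lem}\label{lem:size}
The forest has $e^{O(K\ln n)}$ nodes.
\end{lem}
\begin{proof}
A $V$-child $S'$ of $S$ is a cheap subset of some $Y\subseteq S$ with $P_S(Y)\ge n^{-3\dim V-4}$. By Lemma~\ref{lem:test}, $\Phi(Y)\le\Phi(S)+2s$. Hence
\[
\ln\frac{P(S)}{P(S')}\le(3\dim V+4)\ln n+2+\frac{\Phi(S)-\Phi(S')}s .
\]
A root has $\ln(1/P(S))=O(n\ln n/s)$ by Lemma~\ref{lem:phi}. Along a path the potentials telescope. So every node has $\ln(1/P(S))=O(K\ln n+n\ln n/s)=O(K\ln n)$.

Label each node by the positions, in their lists, of the subspaces on its path. There are $e^{O(K)}$ labels. Nodes with the same label are disjoint, so the lower bound on their measure limits their number.
\end{proof}

By a union bound, all nodes are stable with probability $1-o(1)$. We assume this from now on. Fix a representative $p$, and let $\nu_S^2=P_S[p^2]=\mu_S^2+\sigma_S^2$. We call a node $S$ \emph{settled} if
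\[
P_S\big(|p|<\nu_S/\ln n\big)\le3\eps .
\]

\begin{lem}\label{lem:settle}
Some family of disjoint settled nodes has total measure $1-o(1)$.
\end{lem}
\begin{proof}
Let $S$ be unsettled. If $|\mu_S|\ge\nu_S/2$, then $p$ differs from its mean by at least $\nu_S/3$ with probability more than $3\eps$. Otherwise $\sigma_S^2\ge3\nu_S^2/4$. In both cases
\begin{equation}\label{eq:unsettled}
\sigma_S^2\ge\eps\nu_S^2/3 .
\end{equation}
It follows that $\la w,z\ra$ puts mass more than $3\eps$ on an interval of length $O(1/\ln n)$. So it is more than $\eps$ from Gaussian. By (S2), some $V\in\cL_S$ captures $w$, and this forces $c_V\le1/\kappa$. Fix one such $V$ for each unsettled node.

On each cell, $\la\Pi_Vw,z\ra$ varies by at most $n^{-3/2}$. The remaining part of $\la w,z\ra$ has second moment at most $1-\kappa c_V$ under $P_S$. Summing over the $V$-children $S'$ gives
\begin{equation}\label{eq:var}
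\sum_{S'}P_S(S')\,\sigma_{S'}^2\le\sigma_S^2\big(\sqrt{1-\kappa c_V}+n^{-3/2}\big)^2\le\sigma_S^2\,e^{-\kappa c_V/2}.
\end{equation}

Draw $x\sim P$ and follow it down the forest, using the chosen subspace at each unsettled node. The path \emph{ends} when it reaches a settled node, or when $x$ is left uncovered. The latter has probability $O(1/n)$. Given that the path reaches $S$, the law of $x$ is $P_S$.

Divide the path into epochs. An epoch lasts until the cost has grown by at least $20\ln n/\kappa$, so it costs at most $21\ln n/\kappa$. The budget $K$ allows $\lceil B\ln n\rceil$ epochs.

Consider an epoch that starts at an unsettled node $S$. Let $A$ be the event that the path has not ended when the epoch is over, and let $S^*$ be the node it has then reached. Iterating \eqref{eq:var} gives $\E[\sigma_{S^*}^2\one_A]\le n^{-10}\sigma_S^2$. Applying \eqref{eq:unsettled} at $S^*$ gives $\E[p(x)^2\one_A]\le3n^{-10}\nu_S^2/\eps$. Hence
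\[
\pr\big[A\text{ and }p(x)^2\ge\nu_S^2/4\big]\le12n^{-10}/\eps .
\]
On the other hand, $p^2\le\nu_S^2(1+\la w,z\ra^2)$ on $S$. By (S1) and trimming,
\[
1=P_S[p^2/\nu_S^2]\le\tfrac14+(1+B)\,P_S(p^2\ge\nu_S^2/4)+2n^{-2}(1+2n).
\]
So $P_S(p^2\ge\nu_S^2/4)\ge1/(2B)$. The path therefore ends during the epoch with probability at least $1/(3B)$. It survives all the epochs with probability at most $n^{-1/3}$. The settled nodes at which paths end form the required family.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
Let $\cW_1$ be the span of the functions $\one_S\cdot\pi$, where $S$ is a node and $\pi$ is a monomial in $x$ of degree at most $\sqrt n\ln^2n$. By Lemma~\ref{lem:size}, it has a spanning set of size $2^{\tilde O(n^{5/6})}$. This set can be computed within the stated time.

Apply Jackson's theorem to a piecewise linear ramp. We obtain a polynomial $\psi:[-1,1]\to[0,1]$ of degree $O(\sqrt n\ln n)$ such that $\psi\le\eps$ on $[-1,0]$ and $\psi\ge1-\eps$ on $[1/(2\sqrt n\ln n),1]$.

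For a halfspace $f=\one[p>0]$, take the family from Lemma~\ref{lem:settle} and set
\[
v_f=\sum_S\one_S\cdot\psi\Big(\frac p{2\sqrt n\,\nu_S}\Big)\in\cW_1 .
\]
Each $S$ is trimmed, so $|p|\le2\sqrt n\,\nu_S$ on $S$. Hence $0\le v_f\le1$, and $v_f\le\eps$ wherever $f=0$. The nodes are settled and cover almost all of the mass, so $\E_P|f-v_f|\le4\eps+o(1)\le5\eps$.

Now let $\cW$ be the span of the $k$-fold products of functions in $\cW_1$, and let $f=g(f_1,\ldots,f_k)$. For a bit $a$, the function $\one[f_i=a]$ is a halfspace. Let $v_{i,a}$ be its approximator, and put
\[
v=\sum_{a\in g^{-1}(1)}\ \prod_{i=1}^kv_{i,a_i}.
\]
Each product lies in $[0,1]$, and it is at most $\eps$ unless $(f_1,\ldots,f_k)=a$. Its $L_1(P)$ distance from the indicator of that event is at most $5k\eps$. Thus $0\le v\le f+2^k\eps$ and $\E_P|f-v|\le5k2^k\eps$. Rescaling $\eps$ completes the proof.\qed

\section{Applications to agnostic learning}
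We now prove Theorem~\ref{thm:main}. Put $\eps'=\eps/10$. Let $M=2^{\tilde O(n^{5/6})}$ be the dimension bound of Theorem~\ref{thm:approx} for error $\eps'$.

\subsection{Statistical queries}
We verify the hypothesis of Theorem~\ref{thm:feldman}. Given $D_0$, let $h$ be its Bayes classifier. Let $\cW$ be the space for the marginal of $D_0$, with its functions extended by zero outside the support.

Consider the space of functions $v(x)\one[b=0]+v'(x)\one[b=1]$ with $v,v'\in\cW$, under the supremum norm. Our queries are an Auerbach basis of this space, together with $\one[h(x)\ne b]$. There are at most $2M+1$ of them. Set $\tau=\eps'/(4M)$.

Suppose that $D$ and $D_0$ agree within $\tau$ on every query. Let $f\in\cH_k$, and let $v$ and $v'$ be the approximators of $f$ and $1-f$. Put $\phi=v\one[b=0]+v'\one[b=1]$. Then $\|\phi\|_\infty\le2$, so $|D[\phi]-D_0[\phi]|\le\eps'$. Also $\phi\le\one[f(x)\ne b]+\eps'$ at every point. Hence
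\[
\err_D(f)\ge D_0[\phi]-2\eps'\ge\err_{D_0}(f)-4\eps'\ge\err_{D_0}(h)-4\eps'\ge\err_D(h)-5\eps'.
\]
So $h$ is valid for $D$. By Theorem~\ref{thm:feldman}, $O(nM^3)$ queries of tolerance $\Omega(1/M)$ suffice. This proves the second part of Theorem~\ref{thm:main}.

\subsection{Random examples}
The algorithm above stores a distribution on the whole cube, so it is not fast. With random examples we can use the sample itself as the reference distribution.

Let $N=M^2$. Given $N$ labeled examples and $N$ unlabeled points, let $P$ be the empirical distribution of all $2N$ points, and compute $\cW$. As in \cite{KKMS08}, use linear programming to find $\hat v\in\cW$ that minimizes the mean of $|\hat v(x)-b|$ over the labeled examples. Then choose the threshold $\theta$ for which $\one[\hat v\ge\theta]$ makes the fewest errors on them. Use this classifier to label the unlabeled points.

A uniformly random threshold in $[0,1]$ errs on $(x,b)$ with probability at most $|\hat v(x)-b|$. Compare $\hat v$ with the approximator of the best $f\in\cH_k$. This shows that the expected training error is at most $\opt_D+2\eps'+o(1)$.

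Now condition on the multiset of all $2N$ examples and on the coins of the algorithm. The space $\cW$ is then fixed, and the division into two halves is uniformly random. Thresholds of functions in $\cW$ have VC dimension at most $M+1$. So the errors on the two halves differ by $O(\sqrt{M\ln N/N})=o(1)$ in expectation. The expected error on the unlabeled half is therefore at most $\opt_D+\eps/4$.

To obtain a hypothesis, store the coins, the labeled examples and $N-1$ unlabeled points. Define $h(x)$ as the label that the procedure gives to $x$ when $x$ is the last unlabeled point. Evaluating $h$ takes time $2^{\tilde O(n^{5/6})}$. The procedure treats the unlabeled points symmetrically, so $\E\,\err_D(h)\le\opt_D+\eps/4$.

By Markov's inequality, $\err_D(h)\le\opt_D+\eps/2$ with probability $\Omega(\eps)$. We repeat the construction $O(1/\eps)$ times and keep the best hypothesis on a fresh sample. This proves the first part of Theorem~\ref{thm:main}.\qed

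\begin{remark}
The proof applies to integer points whose coordinates are bounded by $W=2^{\mathrm{polylog}\,n}$. In Lemma~\ref{lem:phi}, divide the Euclidean form by $W^2$ to obtain $\Phi=O(n\ln(nW))$. The union bounds in Lemma~\ref{lem:stable} have ample room for the larger number of points and halfspaces.
\end{remark}

\section{Conclusions}
Fixed features and correlational queries need $2^{\Omega(n)}$ resources to learn halfspaces agnostically. Features chosen for a reference distribution lower the exponent to $n^{5/6}$, up to logarithmic factors. This holds for both SQ complexity and running time.

Three limitations remain. First, we have no evidence that $5/6$ is the right exponent, and the known lower bounds are far below it. Second, Theorem~\ref{thm:walk} is proved by a limiting argument, so we obtain no explicit dependence on $\eps$. Some restriction on $\eps$ is necessary. A majority of an odd number of variables has correlation $\Omega(1/\sqrt n)$ with their parity, up to sign. Excess error $c/\sqrt n$, for a small constant $c$, therefore requires SQ complexity $2^{\Omega(n)}$ \cite{Kea98,KKMS08}. Third, our potential relies on the points being integral. We do not know whether a similar bound holds for arbitrary points of $\R^n$.

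\end{document}
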